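# Nearly Optimal Mistake Bounds for Voltage Control Under Uncertain Grid Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voltage controller that does not know the grid topology may violate voltage limits while it learns. Existing bounds on the number of violations grow with the initial model uncertainty and with the reactive power range. We remove both dependences for linearized radial networks with all voltages measured, under the bounded-noise and robust-feasibility assumptions of Yeh, Yu, Shi, and Wierman. On $n$ buses, our deterministic controller violates the limits $O(n\min\{\kappa,n\}\log(2n\kappa))$ times. Here $\kappa$ is the ratio of the voltage margin to the part of it not consumed by noise. When $n$ and $\kappa$ exceed an absolute constant, no deterministic controller improves on this by more than a logarithmic factor in the worst case. If also $\kappa\le n^\beta$ for a fixed $\beta<1$, the optimal number of violations is $\Theta(n\kappa\log n)$. The controller is not computationally efficient. We also give one that solves two convex programs per step and has $O(1+n(L/\epsilon)^2\log n)$ violations, where $L$ bounds the voltage error of the initial model and $\epsilon$ is the robustness padding.

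## I. Introduction

Inverters can keep the voltages of a distribution grid within limits by adjusting reactive power. The right adjustment depends on the topology and line parameters, and an operator's records of these are often out of date. The controller must then learn the network while regulating it. We ask how many violations this learning has to cost.

One approach identifies the network first, for example by perturbing inverter injections and reading the voltage response [1]. When load changes are bounded but otherwise arbitrary, they can mask these responses indefinitely. In contrast, we use probing only for a coarse estimate and never require that the topology be identified.

A second approach is consistent model chasing [2]. Yeh, Yu, Shi, and Wierman [3], [4] used it to obtain the first finite mistake bound for this problem. With its tuning parameter optimized, [4, Theorem 1] gives a bound of order

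$$1+\gamma\,\frac{\bar\eta+DQ}{\epsilon}.\tag{1}$$

Here $D$ is the Euclidean diameter of the model uncertainty set, $Q$ is that of the reactive power range, $\bar\eta$ bounds the noise, and $\epsilon$ is a robustness padding. The factor $\gamma$ is the competitive ratio of a nested convex body chasing algorithm in dimension $\Theta(n^2)$. The best value quoted in [4] is $\Theta(n^2)$. Bubeck et al. [5] give $O(n\sqrt{\log n})$, and Chen, Liang, and Wang [6] recently obtained the optimal $\Theta(n)$. Better chasing algorithms therefore cannot improve (1) further. Volume-cutting arguments in the style of [7] depend logarithmically on precision, but in the space of matrices they pay for all $\Theta(n^2)$ dimensions.

A third family of methods, going back to the halving algorithm [8], discards a fraction of the candidate models after each mistake. Hanneke, Livni, and Moran [9] analyze such methods for classifiers that must predict from a restricted class or by a large-margin vote. Their bounds scale with a Helly number or an inverse margin, and are the closest analogues of our factor $\min\{\kappa,n\}$. In voltage control, however, a single constrained action must serve all buses, and a few extreme candidates can move an average prediction arbitrarily far.

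### A. Contributions

We work in the linearized radial model of [4], under the same three assumptions.

1. We give a deterministic controller with at most $32n\min\{\kappa,n\}\ln(7n^2\kappa)$ mistakes, where $\kappa\le1+\bar\eta/\epsilon$ (Theorem 1). Neither $D$ nor $Q$ appears. The controller enumerates exponentially many candidates.
2. For $n$ and $\kappa$ above an absolute constant, we prove a lower bound for every deterministic controller (Theorem 2). It matches Theorem 1 up to a logarithmic factor, and up to a constant factor when $\kappa\le n^\beta$ with $\beta<1$ fixed.
3. We give a controller based on convex programming whose bound is also nearly linear in $n$, but is quadratic in the ratio of the initial model error to $\epsilon$ (Theorem 3). It adapts the $p$-norm method of online learning [10].

## II. Model

Consider a tree on buses $\{0,1,\dots,n\}$, rooted at the substation $0$, with line reactances $x_e>0$. Let $\mathcal P_i$ be the path from $0$ to bus $i$, and define

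$$X^\star_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e,\qquad i,j\in[n].\tag{2}$$

In the simplified DistFlow model, the squared voltage magnitudes satisfy

$$v(t+1)=X^\star q^c(t)+v^{\rm par}(t),\qquad t\ge0.$$

Here $q^c(t)\in[\underline q,\overline q]$ is the controlled reactive injection and $v^{\rm par}(t)$ collects all exogenous effects. An uncontrolled bus has $\underline q_i=\overline q_i=0$. With $u(t)=q^c(t)-q^c(t-1)$ and $w(t)=v^{\rm par}(t)-v^{\rm par}(t-1)$,

$$v(t+1)=v(t)+X^\star u(t)+w(t).\tag{3}$$

The controller knows $q^c(0)$, but neither the tree nor the reactances. At each time $t\ge1$ it observes $v(t)$ and chooses $u(t)$ in the box

$$U_t=[\underline q-q^c(t-1),\ \overline q-q^c(t-1)].$$

A *mistake* is a time $t\ge1$ with $v(t)\notin[\underline v,\overline v]\subset\mathbb R^n$.

We write $d=\overline q-\underline q$, so that $|u_j|\le d_j$ for $u\in U_t$. We write $B(x)=[\underline v+x\mathbf 1,\overline v-x\mathbf 1]$ for the limits tightened by $x$.

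## III. Robust Online Voltage Control by Elimination

### A. Algorithm

The controller is given a set $\mathcal X$ of possible models, a set $\mathcal V$ of possible exogenous voltages, and a margin $\mu>0$, all described in Section III-B. It has two components. A selector covers the radial networks by small cells and tracks those that agree with the data. A control oracle then acts on a weighted average of the surviving cells.

**Consistent models.** For $\eta\ge0$, let $P_t(\eta)$ be the set of $X\in\mathcal X$ such that

$$\begin{aligned}
\|v(t'+1)-v(t')-Xu(t')\|_\infty&\le\eta &&(1\le t'<t),\\
v(t'+1)-Xq^c(t')&\in\mathcal V &&(0\le t'<t).
\end{aligned}$$

These are the consistent sets of [4] at a fixed noise level. They are compact, convex, and decreasing in $t$.

**Cells.** An initial probe produces estimates $b_{ij}$ of $X^\star_{ij}d_j$. Fix a parameter $k\ge1$ and put $s=\mu/(3k)$.

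For a tree $T$ on $\{0,\dots,n\}$ rooted at $0$, let $i\wedge j$ denote the lowest common ancestor of $i$ and $j$. Let $\mathcal L_T$ be the space of matrices with $X_{ij}=X_{hh}$ when $h=i\wedge j\ne0$, and $X_{ij}=0$ when $i\wedge j=0$. For $h\in[n]$, let $j(h)$ maximize $d_j$ over the subtree rooted at $h$, including $h$ itself.

For each $h$, split $[b_{h,j(h)}-\mu,\ b_{h,j(h)}+\mu]$ into $\lceil6nk\rceil$ closed intervals of equal length. A *cell* is specified by a tree $T$ and one such interval $I_h$ for each $h$. It consists of the matrices

$$\{X\in\mathcal L_T:\ X_{hh}\,d_{j(h)}\in I_h\text{ for all }h\in[n]\}.$$

A cell is *live* at time $t$ if it meets $P_t(\mu-3s)$.

**Control oracle.** Suppose $K\ge1$ cells are live. From the $a$-th, choose a representative $X_a\in P_t(\mu-3s)$, and let $y_a(u)=v(t)+X_au$ be its prediction. We weight the representatives so as to discount outlying predictions.

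If $k\le n$, let $\operatorname{med}(u)$ be the coordinatewise median of the predictions, taken as the $\lceil K/2\rceil$-th smallest value. We use Huber-type weights [11]:

$$\omega_a(u)=\frac{2\mu}{\max\{2\mu,\ \|y_a(u)-\operatorname{med}(u)\|_\infty\}}.\tag{4}$$

If $k>n$, put $r=\lceil K/(2n)\rceil$. Let $G(u)$ be the box whose $i$-th side runs from the $r$-th smallest to the $r$-th largest of the values $y_{a,i}(u)$. We use

$$\omega_a(u)=\max\{0,\ s-\operatorname{dist}_\infty(y_a(u),G(u))\}.\tag{5}$$

In either case, the oracle returns any $u\in U_t$ satisfying

$$v(t)+\hat X(u)\,u\in B(\mu-s),\qquad
\hat X(u)=\frac{\sum_a\omega_a(u)X_a}{\sum_a\omega_a(u)}.\tag{6}$$

Which models are outliers depends on the action, and the action depends on the averaged model. Condition (6) selects the two together.

> **Algorithm 1: Online Elimination Controller**
>
> 1. Set $q^c(1)=\underline q$. For $j=1,\dots,n$, apply $u(j+1)=d_je_j$, where $e_j$ is the $j$-th unit vector, and record $b_{ij}=v_i(j+2)-v_i(j+1)$.
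> 2. Set $t=n+2$ and $k=1$. Define $f(k)=n\min\{k,n\}\ln(7n^2k)$.
> 3. While no cell is live, replace $k$ by $f^{-1}(2f(k))$ and rebuild the cells.
> 4. Choose representatives of the live cells and apply an action $u(t)$ satisfying (6).
> 5. Observe $v(t+1)$, increase $t$ by one, and return to Step 3.

### B. Assumptions

We use the assumptions of [4] without change.

**Assumption 1.** There are a known $\bar\eta$ and a possibly unknown $\eta^\star\in[0,\bar\eta]$ with $\|w(t)\|_\infty\le\eta^\star$ for all $t$.

**Assumption 2.** A known compact convex set $\mathcal X$ of symmetric, positive semidefinite, entrywise nonnegative matrices contains $X^\star$.

**Assumption 3.** A known compact convex set $\mathcal V$ contains every $v^{\rm par}(t)$. For a known $\epsilon>0$ and all $X\in\mathcal X$ and $z\in\mathcal V$, some $q\in[\underline q,\overline q]$ satisfies $Xq+z\in B(\bar\eta+\epsilon)$.

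The true matrix has the radial form (2), but other members of $\mathcal X$ need not.

**Definition 1.** The *margin* and the *margin ratio* are

$$\mu=\bar\eta+\epsilon,\qquad \kappa=\frac{\mu}{\mu-\eta^\star}\in\Big[1,\ 1+\frac{\bar\eta}{\epsilon}\Big].$$

For example, noise that uses 90% of the margin gives $\kappa=10$. Algorithm 1 does not know $\kappa$, and its parameter $k$ is a guess for it.

### C. Main result

**Theorem 1 (Main Result).** *For the radial model (2)–(3), under Assumptions 1–3, Algorithm 1 is well defined and makes at most*

$$32\,n\min\{\kappa,n\}\ln(7n^2\kappa)$$

*mistakes over the infinite horizon.*

With an optimal chasing algorithm, (1) is of order $n(\bar\eta+DQ)/\epsilon$. Theorem 1 replaces $\bar\eta+DQ$ by at most a logarithmic multiple of $\mu$. It is the smaller bound once $DQ$ exceeds a constant times $\mu\ln(7n^2\kappa)$, and the gain grows without limit as $DQ$ grows. The same holds against the bound of order $nDQ/\epsilon$ that [4] and [6] give when $\eta^\star$ is known. For very accurate priors, the earlier bounds can be smaller.

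The product $DQ$ also hides a dependence on $n$. Suppose a star network has identical inverters and every reactance lies in a fixed interval, with $\bar\eta$ and $\epsilon$ fixed. Then $DQ=\Theta(n)$. The bound stated in [4] is $\Theta(n^3)$, it becomes $\Theta(n^2)$ using [6], and Theorem 1 gives $O(n\log n)$.

Our second result shows that little further improvement is possible.

**Theorem 2 (Lower bound).** *Let $\kappa_0=2.4\cdot10^5$ and $c_0=5\cdot10^{-7}$. For every integer $n\ge\kappa_0$ and real $\kappa\ge\kappa_0$, there are problem data on $n$ buses with the following property. For every deterministic controller, some radial network and disturbance sequence satisfy Assumptions 1–3 with margin ratio $\kappa$ and cause at least*

$$c_0\,n\min\{\kappa,n\}\,\max\Big\{1,\ \ln\frac{n}{\kappa\ln n}\Big\}$$

*mistakes. This holds even when $\eta^\star$ and all line reactances are known.*

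Hence, for fixed $\beta<1$ and $\kappa_0\le\kappa\le n^\beta$, the optimal worst-case number of mistakes of a deterministic controller is $\Theta(n\kappa\log n)$. For all $n,\kappa\ge\kappa_0$, the two theorems differ by a factor $O(\log(n\kappa))$. We have not optimized the constants.

Algorithm 1 enumerates trees, so Theorems 1 and 2 concern what is achievable with unlimited computation. Convex programming still gives a nearly linear dependence on $n$. Let $n\ge3$, fix an initial estimate $X^0$, and put

$$p=1+\frac1{\ln n},\qquad \Psi(X)=\sum_{i=1}^n\Big\|\big((X_{ij}-X^0_{ij})\,d_j\big)_{j\in[n]}\Big\|_p^2 .$$

**Theorem 3 (Convex controller).** *At each time, let $\hat X_t$ minimize $\Psi$ over $P_t(\bar\eta)$, and apply any $u(t)\in U_t$ with $v(t)+\hat X_tu(t)\in B(\mu)$. Under (3) and Assumptions 1–3, with $n\ge3$, these choices exist and the number of mistakes is at most*

$$1+e^2\,n\,(L/\epsilon)^2\ln n,\qquad L=\max_i\sum_j|X^\star_{ij}-X^0_{ij}|\,d_j .$$

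*The radial form (2) is not needed.*

For $X^0=0$, the quantity $L$ is the largest change in squared voltage that the inverters can produce at any bus.

## IV. Proofs

To prove Theorem 1, we show that there are few cells, that the oracle is feasible, and that each mistake eliminates a definite fraction of the live cells.

**Lemma 1 (The cells form a small cover).** *For each $k\ge1$, there are at most $(7n^2k)^n$ cells, and one of them contains $X^\star$. If $X$ and $X'$ lie in the same cell, then $\|(X-X')u\|_\infty\le s$ for all $u\in U_t$.*

*Proof.* By Cayley's formula there are $(n+1)^{n-1}\le n^n$ trees. Each gives $\lceil6nk\rceil^n\le(7nk)^n$ cells.

For the true tree $T$, (2) gives $X^\star\in\mathcal L_T$ and $X^\star_{h,j(h)}=X^\star_{hh}$. By (3),

$$|b_{h,j(h)}-X^\star_{hh}d_{j(h)}|\le\eta^\star<\mu .$$

So some cell contains $X^\star$.

Now let $X,X'$ share a cell. If $i\wedge j=0$, both have $(i,j)$ entry zero. Otherwise $j$ lies in the subtree of $h=i\wedge j$, so

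$$|X_{ij}-X'_{ij}|\,d_j\le|X_{hh}-X'_{hh}|\,d_{j(h)}\le\frac{2\mu}{6nk}=\frac sn.$$

Summing over $j$ proves the last claim. ∎

**Lemma 2 (The oracle is feasible).** *If $K\ge1$, the solutions of (6) contain a nonempty relatively open subset of $U_t$.*

*Proof.* We first check that $\hat X(u)$ is defined. The weights (4) are positive. For (5), each of the $2n$ inequalities defining $G(u)$ fails for at most $r-1$ predictions. Since $2n(r-1)<K$, some prediction lies in $G(u)$ and has weight $s>0$. Order statistics are continuous, so in both cases $\hat X(u)$ is continuous in $u$.

Define

$$F(u)=\{u'\in U_t:\ v(t)+\hat X(u)u'\in B(\mu)\}.$$

This map has convex values and a closed graph. By convexity, $\hat X(u)\in P_t(\mu-3s)$. Hence $\hat X(u)\in\mathcal X$ and $z=v(t)-\hat X(u)q^c(t-1)\in\mathcal V$. Assumption 3 provides $q\in[\underline q,\overline q]$ with $\hat X(u)q+z\in B(\mu)$. Thus $q-q^c(t-1)\in F(u)$, and $F(u)$ is nonempty.

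Kakutani's theorem [12] states that a set-valued self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point if its graph is closed and its values are nonempty and convex. So some $u$ satisfies $v(t)+\hat X(u)u\in B(\mu)$. Since $s>0$, continuity gives (6) in a neighborhood of $u$ in $U_t$. ∎

In particular, enumerating a countable dense subset of $U_t$ finds a solution in finitely many trials.

**Lemma 3 (Mistakes eliminate cells).** *Suppose $u(t)$ satisfies (6) and $v(t+1)\notin[\underline v,\overline v]$. Then at least $K/(7\min\{k,n\})$ of the $K$ cells live at time $t$ are not live at time $t+1$.*

*Proof.* Write $v'=v(t+1)$ and suppress the argument $u(t)$. Suppose $v'_i>\overline v_i$. The case $v'_i<\underline v_i$ is symmetric. Put $\theta=\overline v_i-\mu+s$. By (6),

$$\sum_a\omega_a\,(y_{a,i}-\theta)\le0.\tag{7}$$

Let $S$ index the cells that remain live. Each contains a matrix whose prediction is within $\mu-3s$ of $v'$. Lemma 1 therefore gives

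$$\|y_a-v'\|_\infty\le\mu-2s,\quad\text{and hence}\quad y_{a,i}>\theta+s,\qquad a\in S.\tag{8}$$

*Case $k\le n$.* If $|S|\le K/2$, we are done, so assume $|S|>K/2$. An interval containing a strict majority of a list also contains its median. Hence (8) yields $\|\operatorname{med}-v'\|_\infty\le\mu-2s$.

This has two consequences. First, every $a\in S$ has $\|y_a-\operatorname{med}\|_\infty\le2\mu$, so $\omega_a=1$. Second, $\operatorname{med}_i>\theta$, so for every $a$,

$$\omega_a(y_{a,i}-\theta)\ge\omega_a(y_{a,i}-\operatorname{med}_i)\ge-2\mu .$$

Substituting into (7) gives $|S|\,s\le2\mu(K-|S|)$, that is, $|S|\le6k(K-|S|)$. Therefore $K-|S|\ge K/(6k+1)\ge K/(7k)$.

*Case $k>n$.* By (7), some $a$ with $\omega_a>0$ has $y_{a,i}\le\theta$. By (5), $y_a$ is within $s$ of $G$. So the $r$-th smallest prediction at bus $i$ is at most $\theta+s$. By (8), at least $r\ge K/(2n)$ indices lie outside $S$. ∎

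*Proof of Theorem 1.* The function $f$ is continuous, strictly increasing, and unbounded on $[1,\infty)$. The successive guesses $k_0=1,k_1,\dots$ are therefore well defined, and $f(k_j)=2^jf(1)$. Let $J$ be the first index with $k_J\ge\kappa$. Then $2^Jf(1)\le2f(\kappa)$.

For $k=k_J$ we have $\mu-3s=\mu(1-1/k)\ge\eta^\star$. So $X^\star\in P_t(\mu-3s)$ for all $t$, and by Lemma 1 some cell stays live forever. Thus Step 3 never goes past $k_J$. Together with Lemma 2, this shows that the algorithm is well defined.

While the guess equals $k$, the number of live cells never increases. Consider the $M$-th action under this guess that causes a mistake. At least one cell is live when it is taken, so Lemmas 1 and 3 give

$$1\le(7n^2k)^n\exp\Big(-\frac{M-1}{7\min\{k,n\}}\Big).$$

Hence $M\le1+7f(k)\le8f(k)$. Counting all of $v(1),\dots,v(n+2)$ as mistakes, the total is at most

$$n+2+8(2^{J+1}-1)f(1)\le32f(\kappa),$$

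because $8f(1)\ge n+2$. ∎

*Proof of Theorem 3.* The compact set $P_t(\bar\eta)$ contains $X^\star$, so $\hat X_t$ exists. The action exists by Assumption 3, as in Lemma 2.

Suppose $v(t+1)$ violates a limit at bus $i$. The prediction of $\hat X_t$ for this voltage is at least $\mu$ inside the limit, while that of $\hat X_{t+1}$ is within $\bar\eta$ of $v_i(t+1)$. The predictions thus differ by more than $\epsilon$. So the vector $\Delta=((\hat X_{t+1}-\hat X_t)_{ij}d_j)_j$ satisfies

$$\epsilon<\|\Delta\|_1\le n^{1-1/p}\|\Delta\|_p\le e\|\Delta\|_p .$$

For $1<p\le2$, the function $\psi=\|\cdot\|_p^2$ satisfies the strong convexity inequality [13]

$$\psi(x')\ge\psi(x)+\nabla\psi(x)^\top(x'-x)+(p-1)\|x'-x\|_p^2 .$$

Apply this to each row and sum. The gradient terms have nonnegative sum, because $\hat X_t$ minimizes $\Psi$ over a convex set containing $\hat X_{t+1}$. Hence

$$\Psi(\hat X_{t+1})-\Psi(\hat X_t)\ge\frac{\epsilon^2}{e^2\ln n}.$$

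The sequence $\Psi(\hat X_t)$ is nonnegative, nondecreasing, and at most $\Psi(X^\star)\le nL^2$. Allowing one more mistake for $v(1)$ gives the bound. ∎

## V. Case Study: A Worst-Case Feeder

We now prove Theorem 2 by analyzing one family of feeders. The inverters are coupled in unknown pairs. When some inverters act, the controller knows their total effect on their partners, but not which buses are affected. It must compensate somewhere, and a wrong guess rules out few pairings. The mechanism resembles Angluin's lower bound for learning singletons [14].

### A. Setup

Measure voltages as deviations from nominal, in units where $\mu=1$. Set $\epsilon=1/\kappa$ and $\eta^\star=\bar\eta=1-\epsilon\ge0.9$. Let $m$ be the largest even integer with $3m+3\le n$, so that $m\ge n/4$. Put $N=2m$ and $\alpha=1/200$.

The feeder has a trunk $0\to1\to2\to3$, with $m$ junction buses attached to bus 3. Each junction feeds one *left leaf* and one *right leaf*. The positions of the left leaves are known, and those of the right leaves are not. A topology is thus a matching $\pi$ between left and right leaves. We write $\pi(\ell)$ for the partner of any leaf $\ell$, and $X_\pi$ for the matrix (2).

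| Bus | $2x_e$ on the line to its parent | Injection range | Voltage limits |
|---|---|---|---|
| 1 | $1/N$ | $\{0\}$ | $[-1,1]$ |
| 2 | $1/N$ | $[-7N,7N]$ | $[-40,40]$ |
| 3 | $(1+\alpha)/N$ | $\{0\}$ | $[-1,1]$ |
| junction | $\alpha$ | $\{0\}$ | $[-40,40]$ |
| leaf | $1-\alpha$ | $[-5,5]$ | $[-1,1]$ |

Any remaining buses are uncontrolled, are attached to the substation by lines of unit reactance, and have limits $[-40,40]$. Call buses 1 and 3 and the leaves *tight*. Let $\langle y\rangle$ denote the average of a vector $y$ over the $N$ leaves.

By (2), the vector $y=X_\pi q$ satisfies

$$\begin{aligned}
y_1&=q_2/N+\langle q\rangle, & y_2&=2y_1,\\
y_3&=2y_1+(1+\alpha)\langle q\rangle,\qquad & y_\ell&=y_3+q_\ell+\alpha q_{\pi(\ell)} .
\end{aligned}\tag{9}$$

At the junction above $\ell$ it equals $y_3+\alpha(q_\ell+q_{\pi(\ell)})$. Averaging over the leaves shows that, for every $\pi$, the vector $y$ lies in

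$$H=\{y\in\mathbb R^n:\ \langle y\rangle=2(y_3-y_1)\}.$$

Membership in $H$ depends only on the tight coordinates. Let $\mathcal X$ be the convex hull of the matrices $X_\pi$, and let $\mathcal V=\{z\in H:\|z\|_\infty\le2\}$. Assumption 2 holds.

**Lemma 4 (The feeder is robustly feasible).** *For all $X\in\mathcal X$ and $z\in\mathcal V$, some $q\in[\underline q,\overline q]$ satisfies $Xq+z\in B(1)$.*

*Proof.* For $X\in\mathcal X$, (9) holds with $q_{\pi(\ell)}$ replaced by $(Wq_{\rm leaf})_\ell$, where $W$ is doubly stochastic. Choose

$$q_{\rm leaf}=(I+\alpha W)^{-1}(z_3\mathbf 1-z_{\rm leaf}),\qquad q_2=-N(z_1+\langle q\rangle).$$

Then $\|q_{\rm leaf}\|_\infty\le4/(1-\alpha)<5$ and $|q_2|\le7N$. Also $(1+\alpha)\langle q\rangle=z_3-\langle z\rangle=2z_1-z_3$. Substituting into (9) gives $Xq+z=0$ at all tight buses. At the other buses, $|(Xq)_i|\le30$ and $|z_i|\le2$. ∎

### B. Forcing a mistake

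Let $\bar X$ be the average of the matrices $X_\pi$. By (9) and the junction formula, $(X_\pi-\bar X)q$ lies in $H$ and vanishes on the trunk. For admissible injections $q$ and increments $u$,

$$\|(X_\pi-\bar X)q\|_\infty\le10\alpha=0.05,\qquad\|(X_\pi-\bar X)u\|_\infty\le0.1.\tag{10}$$

An adversary starts from $q^c(0)=0$ and $\zeta(0)=0$. After seeing $q^c(t)$, it reports

$$v(t+1)=\bar Xq^c(t)+\zeta(t),$$

where $\zeta(t)\in H$ and $\|\zeta(t)\|_\infty\le1.9$. Under topology $\pi$, these reports correspond to

$$\begin{aligned}
v^{\rm par}(t)&=\zeta(t)-(X_\pi-\bar X)q^c(t)\in\mathcal V,\\
w(t)&=\zeta(t)-\zeta(t-1)-(X_\pi-\bar X)u(t).
\end{aligned}$$

Call $\pi$ *valid* if $\|w(t)\|_\infty\le\bar\eta$ at all times so far. By (10), changing $\zeta$ by at most $0.8$ in each coordinate invalidates no matching.

**Lemma 5 (One round).** *Suppose $\zeta=0$ and $S$ is a set of valid matchings. Let $A$ be a set of right leaves with $|A|\ge10^4\epsilon m$. Suppose $S_\ell=\{\pi\in S:\pi(\ell)\notin A\}$ is nonempty for every leaf $\ell$. Then, within five steps, the adversary can cause a mistake and return to $\zeta=0$, while keeping all of $S_\ell$ valid for some leaf $\ell$.*

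*Proof.* Note that $S_\ell=S$ for right leaves. Put $S_1=S_3=S$. Define $g\in H$ by $g_\ell=-1/4$ for $\ell\in A$, $g_1=|A|/(8N)$, and zero elsewhere.

*Step 1: prepare the state.* The controller chooses an injection $q$. Let $y\in H$ equal $\bar Xq$ at the tight buses and zero elsewhere.

If $\|y\|_\infty>1/2$, set $\zeta=y/(2\|y\|_\infty)$. This causes a mistake and keeps all of $S$ valid, and we go to Step 4. Otherwise set $\zeta=g-y$, which has norm at most $3/4$. All of $S$ stays valid, and the reported voltage $v$ equals $g$ at the tight buses.

*Step 2: find an exposed bus.* The controller now chooses an increment $u$. Put $y^\pi=v+X_\pi u\in H$. We claim that there are a tight bus $i$ and a sign $\sigma\in\{\pm1\}$ with

$$\sigma y^\pi_i>\epsilon\quad\text{for all }\pi\in S_i.\tag{11}$$

Suppose not. The values $y_1^\pi$ and $y_3^\pi$ do not depend on $\pi$, so both have magnitude at most $\epsilon$. Put $\tilde u_\ell=u_\ell+g_\ell$ on the leaves. Since $g_3=0$, (9) gives

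$$y^\pi_\ell=y^\pi_3+\tilde u_\ell+\alpha\tilde u_{\pi(\ell)}-\alpha g_{\pi(\ell)}.\tag{12}$$

Choose $\ell$ and $\sigma$ with $\sigma\tilde u_\ell=\|\tilde u\|_\infty$. As (11) fails, some $\pi\in S_\ell$ has $\sigma y_\ell^\pi\le\epsilon$. For this $\pi$ the last term of (12) vanishes, so

$$(1-\alpha)\|\tilde u\|_\infty\le2\epsilon .$$

Now average (12) over all leaves and use $y^\pi\in H$:

$$\frac{\alpha|A|}{4N}=y_3^\pi-2y_1^\pi-(1+\alpha)\langle\tilde u\rangle\le3\epsilon+2\epsilon\,\frac{1+\alpha}{1-\alpha}<6\epsilon .$$

The left side equals $|A|/(1600m)\ge6.25\epsilon$. This contradiction proves (11).

*Step 3: cause the mistake.* The adversary reports a voltage $v'$ with

$$\sigma v'_i=\bar\eta+\min_{\pi\in S_i}\sigma y_i^\pi>1 .$$

By (10), this changes $\zeta_i$ by an amount $\xi$ with $|\xi|\le1.1$. For $\pi\in S_i$, the noise $w=v'-y^\pi$ satisfies $\sigma w_i\in[\bar\eta-0.2,\bar\eta]$. To keep $\zeta$ in $H$, the adversary changes one more coordinate:

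- If $i$ is a leaf, it changes $\zeta_1$ by $-\xi/(2N)$. Then $|w_1|\le1.1/(2N)\le\bar\eta$.
- If $i\in\{1,3\}$, then $\xi=\sigma\bar\eta$, and it changes both $\zeta_1$ and $\zeta_3$ by $\xi$. Then $|w_1|=|w_3|=\bar\eta$.

At every other bus the noise has magnitude at most $0.1$. So all of $S_i$ stays valid, and $\|\zeta\|_\infty\le1.85$.

*Step 4: reset.* The adversary returns $\zeta$ to zero in three equal steps, each of norm less than $0.8$. ∎

### C. Counting the mistakes

*Proof of Theorem 2.* Put

$$\lambda=\frac{4\cdot10^4}{\min\{\kappa,n\}}\le\frac16,\qquad \tau=\max\Big\{\frac6m,\ \frac{\lambda}{\ln(2m)}\Big\}.$$

Note that $\lambda m\ge10^4$ and $\lambda m/4\ge10^4\epsilon m$.

The adversary maintains a nonempty set $S$ of valid matchings, initially all $m!$ of them. It also maintains a set of *frozen* right leaves, initially empty. Let $\phi_{\ell r}$ be the fraction of $\pi\in S$ that match left leaf $\ell$ to right leaf $r$. While fewer than $m/2$ leaves are frozen, the adversary does one of two things.

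**(a)** If $\phi_{\ell r}>\tau$ for some $\ell$ and some unfrozen $r$, it freezes $r$ and keeps only the matchings with $\pi(\ell)=r$. More than a fraction $\tau$ of $S$ survives.

**(b)** Otherwise, it chooses a set $A$ of unfrozen right leaves with

$$|A|\ge\frac{\lambda m}4,\qquad\sum_{r\in A}\phi_{\ell r}\le3\lambda\quad\text{for every left leaf }\ell.\tag{13}$$

It plays the round of Lemma 5 and replaces $S$ by the resulting set $S_\ell$. At least a fraction $1-3\lambda\ge e^{-6\lambda}$ survives.

We check that a set satisfying (13) exists. If $\tau=6/m$, any $\lceil\lambda m/4\rceil\le\lambda m/2$ unfrozen leaves will do.

Otherwise $\tau=\lambda/\ln(2m)$. Include each unfrozen leaf in $A$ independently with probability $\lambda$. The mean of $|A|$ is at least $\lambda m/2\ge5000$, so by Chebyshev's inequality the first condition fails with probability less than $1/2$. For the second, let $Z_\ell=\sum_{r\in A}\phi_{\ell r}$. We have $\phi_{\ell r}\le\tau$ for unfrozen $r$, $\sum_r\phi_{\ell r}=1$, and $e^x-1\le2x$ on $[0,1]$. Hence $\mathbb E\,e^{Z_\ell/\tau}\le e^{2\lambda/\tau}$, and Markov's inequality gives

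$$\Pr(Z_\ell>3\lambda)\le e^{-\lambda/\tau}=\frac1{2m}.$$

A union bound over the $m$ left leaves shows that (13) holds with positive probability.

If the process never stops, it causes infinitely many mistakes. Otherwise it stops after $m/2$ freezes and some number $M$ of rounds, and the adversary keeps $\zeta=0$ thereafter. Half of the right leaves then have fixed partners, so

$$(m/2)!\ \ge\ |S|\ \ge\ m!\,\tau^{m/2}e^{-6\lambda M}.$$

Since $m!/(m/2)!\ge(m/2)^{m/2}$,

$$M\ge\frac m{12\lambda}\ln\frac{m\tau}2 .$$

Here $m/(12\lambda)\ge c_0n\min\{\kappa,n\}$ and $m\tau/2\ge\max\{3,\ n/(\kappa\ln n)\}$, which gives the stated count.

In either case the sets $S$ are finite, nonempty, and nested, so some matching $\pi$ stays valid forever. Fix $X^\star=X_\pi$ and the corresponding sequence $v^{\rm par}$. These satisfy Assumptions 1–3, by validity and Lemma 4. Because the controller is deterministic, its run on this fixed instance is exactly the run constructed above. ∎

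## VI. Conclusion

For linearized radial networks under Assumptions 1–3, the number of voltage violations can be bounded in terms of the number of buses and the margin ratio alone. When both exceed an absolute constant, the optimal worst-case number for deterministic controllers is $n\min\{\kappa,n\}$ up to a logarithmic factor. It is $\Theta(n\kappa\log n)$ if also $\kappa\le n^\beta$ for a fixed $\beta<1$.

Several questions remain open. We do not know whether a polynomial-time controller can attain Theorem 1. Our lower bound does not cover small $\kappa$, or randomized controllers facing disturbances fixed in advance. Our results are analytical, and extending them to the nonlinear DistFlow equations is a natural next step.
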